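# Oracle inequalities without remainder for double kernel bandwidth selection in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandwidth selector is universal if, for every density, the $L^1$ risk of the resulting kernel estimate is asymptotically within a fixed factor of the risk of the best bandwidth. Existing guarantees restrict the kernel and contain a remainder of order $\sqrt{\log n/n}$, which can exceed the risk of the best bandwidth. We first show that Devroye's double kernel rule is not universal for any pair of kernels. We then show that it becomes universal once the second kernel receives its own data-driven bandwidth. The resulting oracle inequality has no remainder. It holds for every integrable kernel, density, sample size and family of bandwidth matrices. The proof rests on a distribution-free $L^1$ concentration inequality that is uniform over all bandwidth matrices and has no logarithmic factor.

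## 1 Introduction

The accuracy of a kernel density estimate depends mostly on its bandwidth, which has to be learned from the data. For squared $L^2$ loss and bounded densities, cross-validation does this optimally in the limit (Stone, 1984). The $L^1$ loss is defined for all densities and controls the probability of every event, but it has no comparable unbiased risk estimate. One asks instead for a *universal* selector, whose risk is asymptotically within a constant factor of the best achievable risk, whatever the density.

Two kinds of selectors are relevant here. *Minimum distance methods* test candidate estimates against held-out data (Yatracos, 1985). Devroye and Lugosi (1996, 1997, 2001) obtained in this way a risk of essentially three times the oracle risk, plus a multiple of $\sqrt{\log n/n}$ that depends on the complexity of the kernel. This gives universality for regular kernels of finite order. It does not cover arbitrary kernels. Nor does it give universality for superkernels (Devroye, 1992), whose oracle risk can be of order $n^{-1/2}$.

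*Comparison methods* measure distances between kernel estimates built from the same data. The double kernel rule of Devroye (1989a) picks the bandwidth at which two different kernels give the closest estimates. Under mild conditions on the pair, it is consistent for every density. For smooth light-tailed densities, it is within a constant factor of the oracle, and the factor can be made close to one.

To our knowledge, two questions have remained open. Is the double kernel rule universal? Does every kernel admit a universal selector? We answer no to the first and yes to the second, through three results.

• **Lower bounds for the double kernel rule.** For every pair of kernels on the line, the risk ratio is unbounded at some continuous, compactly supported density. For the usual pairs, it grows polynomially along a subsequence at some $\alpha$-Hölder density, for each $\alpha<2$.

• **A uniform concentration inequality without logarithms.** We bound the stochastic $L^1$ error of a superkernel estimate by an explicit statistic, simultaneously over all invertible bandwidth matrices. The expected overshoot is $O(n^{-1/2})$ for every distribution.

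• **An oracle inequality for every kernel.** We use this statistic to tune the second kernel separately. The risk of the resulting rule is at most $C(K)$ times the oracle risk, for every kernel $K$, density and sample size. For nonnegative kernels and twice differentiable light-tailed densities, the factor is asymptotically at most one.

**Related Work.** The rule that tunes the second kernel has the form introduced by Goldenshluger and Lepski (2011), and we use their comparison argument. Their deterministic penalty does not decay for the $L^1$ loss. The new ingredients here are an empirical penalty, its uniform validity, and the fact that it is dominated by the exact risk of any kernel estimate. Scricciolo (2026) proves an $L^1$ oracle inequality for a deconvolution estimator, with a view to minimax rates. Plug-in $L^1$ selectors for smooth densities go back to Hall and Wand (1988).

For finite families of candidates, Bousquet et al. (2019, 2021) lower the factor three to two by allowing an output outside the family. Their remainder still grows with the number of candidates. Our proofs use the concentration of the $L^1$ error (Devroye, 1991), a convolution bound in the form given by Ahmad et al. (2025), and chaining for quadratic forms in the manner of Nolan and Pollard (1987).

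**Outline.** Section 2 sets the notation and defines the two rules. Section 3 states the results. All proofs are in the Appendix.

## 2 Problem setting

### 2.1 Background

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. We write $\|\cdot\|$ for the $L^1$ norm, $|\cdot|$ for the Euclidean norm, and $\varphi_g(\xi)=\int g(x)e^{i\xi\cdot x}dx$.

A *kernel* is any real $K\in L^1(\mathbb R^d)$ with $\int K=1$. For a matrix $A$ in the set $\mathrm{GL}_d$ of invertible matrices, let $K_A(x)=|\det A|^{-1}K(A^{-1}x)$. A scalar $h>0$ stands for the matrix $hI$.

Fix a nonempty family $\mathcal A\subset \mathrm{GL}_d$, for instance the scalar matrices, the diagonal matrices, or all of $\mathrm{GL}_d$. The risk and the oracle risk are
$$
R_n(f,K,A)=\mathbb E\|K_A*\mu_n-f\|,\qquad r_n(f,K)=\inf_{A\in\mathcal A}R_n(f,K,A).
$$
For a selector $H_n$ with values in $\mathcal A$, the risk ratio is
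$$
T_n(f)=\frac{\mathbb E\|K_{H_n}*\mu_n-f\|}{r_n(f,K)}.
$$
The selector is *universal* if $\sup_f\limsup_n T_n(f)<\infty$, where $f$ ranges over all densities.

### 2.2 Selection rules

**The classical rule.** Let $d=1$, $\mathcal A=(0,\infty)$, and let $G$ be a kernel with $\|K-G\|>0$. The double kernel bandwidth is any measurable $H_n$ that minimizes, to within $1/n$,
$$
\Delta_n(h)=\|K_h*\mu_n-G_h*\mu_n\|. \tag{1}
$$
Since $G$ can be rescaled, this includes variants whose second bandwidth is a fixed multiple of the first (Berlinet and Devroye, 1994).

**The decoupled rule.** For each $d$, fix a real even Schwartz function $L$ with $\varphi_L(\xi)=1$ for $|\xi|\le1$ and $\varphi_L(\xi)=0$ for $|\xi|\ge2$. Throughout, $C_d$ denotes constants that depend only on $d$ and this choice. Put $g_A=L_A*\mu_n$, $w(z)=(1+|z|^2)^{-(d+1)}$, and
$$
\hat U(A)=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^n w\big(A^{-1}(X_i-X_j)\big)\Big)^{-1/2}\in[n^{-1/2},1].
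$$
The inner sum is a soft count of the neighbors of $X_i$ at scale $A$.

Let $\beta=(1+\|L\|)\lambda_d$, with $\lambda_d$ from Theorem 2 below, and let $\mathcal Q$ be the set of invertible rational matrices. Define
$$
\operatorname{crit}(A)=\sup_{B\in\mathcal Q}\big(\|L_A*g_B-g_B\|-\beta\hat U(B)\big)_++\beta\hat U(A).
$$
The rule has two steps.

1. Choose $\hat A$ to minimize $\operatorname{crit}$ over $\mathcal Q$, and set $\hat g=g_{\hat A}$.
2. Choose $\hat H$ to minimize $\|K_A*\mu_n-\hat g\|$ over a countable dense subset of $\mathcal A$.

In each step we take the first matrix, in a fixed enumeration, that comes within $1/n$ of the infimum. The data are not split, and $\hat g$ does not depend on $K$.

## 3 Main results

### 3.1 Lower bounds for the classical rule

The quantitative part of the first theorem uses a condition met by the box, Epanechnikov and Gaussian kernels and by their usual higher-order versions.

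**Assumption 1.** $K$ and $G$ are even, have bounded variation, and satisfy $\int x^2(|K|+|G|)<\infty$.

**Theorem 1.** *Let $d=1$ and let $H_n$ be the classical rule (1).*

*(a) For any two distinct kernels $K$ and $G$, there is a continuous density $f$ supported in $[0,1]$ with $\limsup_n T_n(f)=\infty$.*

*(b) Suppose Assumption 1 holds. Let $0<\alpha<2$ and $\gamma<\frac{2(2-\alpha)}{25(1+\alpha)}$. There is an $\alpha$-Hölder density $f$ supported in $[0,1]$ with $\limsup_n n^{-\gamma}T_n(f)=\infty$.*

For $\alpha>1$, being $\alpha$-Hölder means that $f'$ is $(\alpha-1)$-Hölder.

**Remark 1.** Devroye's constant-factor guarantee for twice differentiable densities therefore extends to no Hölder class of smaller exponent. The cause is that $\varphi_{K-G}$ vanishes at infinity. The criterion $\Delta_n(h)$ does not register oscillations much finer than $h$, even when a smaller bandwidth could estimate them well.

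### 3.2 Concentration inequality and oracle inequality for the decoupled rule

We first show that $\hat U$ controls the stochastic error at all bandwidths at once.

**Theorem 2.** *There are constants $\lambda_d$ and $C_d$ such that, for every $n\ge1$ and every i.i.d. sample from a probability measure $P$ on $\mathbb R^d$,*
$$
\mathbb E\sup_{A\in \mathrm{GL}_d}\Big(\|L_A*(\mu_n-P)\|-\lambda_d\hat U(A)\Big)_+\le\frac{C_d}{\sqrt n}.
$$

The oracle inequality depends on the kernel through one number. Since $K*L_s\to K$ in $L^1$ as $s\to0$, we can fix $s\in(0,1]$ with $\|K-K*L_s\|\le1/2$. Set
$$
\Gamma(K)=\frac{\|K\|}{s^{d+1}\int|K|w}\in[1,\infty).
$$

**Theorem 3.** *For every kernel $K$, every family $\mathcal A$, every density $f$ and every $n\ge1$,*
$$
\mathbb E\|\hat g-f\|\le C_d\,\Gamma(K)\inf_{A\in\mathrm{GL}_d}R_n(f,K,A), \tag{2}
$$
*and*
$$
\mathbb E\|K_{\hat H}*\mu_n-f\|\le C_d\,\Gamma(K)\,r_n(f,K). \tag{3}
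$$
*In particular, $\sup_f\sup_n T_n(f)<\infty$, so every kernel admits a universal selector.*

Decoupling preserves the good behavior of the classical rule on smooth densities. Let $W^{2,1}$ be the space of integrable functions whose weak derivatives up to order two are integrable.

**Corollary 4.** *Let $K\ge0$. Suppose that $f\in W^{2,1}$ and $\int|x|^{d+\varepsilon}f<\infty$ for some $\varepsilon>0$. Then the decoupled rule satisfies $\limsup_n T_n(f)\le1$.*

The constant in (3) has to depend on the kernel.

**Proposition 5.** *Let $d=1$ and $\mathcal A=(0,\infty)$. For each $n$ there is a bounded kernel $K\ge0$ such that every estimator $\tilde f$ satisfies*
$$
\sup_f\frac{\mathbb E\|\tilde f-f\|}{r_n(f,K)}\ge\frac{n^{1/4}}{104}.
$$

**Remark 2 (Comparison with minimum distance selection).** Take $K=L$, scalar bandwidths, and $f=L^2/\int L^2$. The bias vanishes for $h\le1/4$, so $r_n(f,K)=O(n^{-1/2})$ by (6) below. A remainder of order $\sqrt{\log n/n}$ then gives no bound on $\limsup T_n(f)$, while Theorem 3 does. For regular kernels of finite order, the asymptotic worst-case constant three of Devroye and Lugosi remains better than ours.

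**Remark 3 (Radial kernels).** The infimum in (2) is unchanged when $K$ is rescaled. Hence $\Gamma(K)$ may be replaced by $\inf_h\Gamma(K_h)$ in both (2) and (3).

This quantity is at most $C_d$ for every radially nonincreasing density $K$. Indeed, such a $K$ is a mixture of uniform densities on centered balls. Rescale it so that $1$ is an $\eta$-quantile of the random radius, with $\eta=1/(4+4\|L\|)$. Then $\int Kw\ge2^{-(d+1)}\eta$ and $\|K-K*L_s\|\le1/4+C_ds$.

We have not optimized the constants or studied the computation of $\hat A$. We do not know whether the asymptotic factor three can be attained for every kernel.

## References

- T. Ahmad, M. M. Kalan, F. Portier and G. Stupfler (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. *NeurIPS*.
- A. Berlinet and L. Devroye (1994). A comparison of kernel density estimates. *Publ. Inst. Statist. Univ. Paris* 38.
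- O. Bousquet, M. Braverman, K. Efremenko, G. Kol and S. Moran (2021). Statistically near-optimal hypothesis selection. *FOCS*.
- O. Bousquet, D. Kane and S. Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- L. Devroye (1989a). The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* 25.
- L. Devroye (1989b). A universal lower bound for the kernel estimate. *Statist. Probab. Lett.* 8.
- L. Devroye (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.
- L. Devroye (1992). A note on the usefulness of superkernels in density estimation. *Ann. Statist.* 20.
- L. Devroye and G. Lugosi (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* 24.
- L. Devroye and G. Lugosi (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Ann. Statist.* 25.
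- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- A. Goldenshluger and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.
- P. Hall and M. P. Wand (1988). Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.* 26.
- L. Holmström and J. Klemelä (1992). Asymptotic bounds for the expected $L^1$ error of a multivariate kernel density estimator. *J. Multivariate Anal.* 42.
- D. Nolan and D. Pollard (1987). U-processes: rates of convergence. *Ann. Statist.* 15.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- C. Scricciolo (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.
- C. J. Stone (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12.
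- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

# Appendix

Appendix A collects the auxiliary inequalities. Theorems 1, 2 and 3 are proved in Appendices B, C and D. Corollary 4 and Proposition 5 are proved in Appendices E and F.

## A Auxiliary results

### A.1 Concentration inequalities

The following four facts are classical.

**Lemma 1.**

*(i) (Symmetrization and Khintchine's inequality.) Independent centered complex variables satisfy $\mathbb E|\sum_i Z_i|\ge\frac14\mathbb E(\sum_i|Z_i|^2)^{1/2}$.*

*(ii) (Devroye, 1991.) For nonzero $\Phi\in L^1$, the variable $Z=\|\Phi*\mu_n\|$ satisfies $\mathbb P(|Z-\mathbb EZ|>t)\le2\exp(-nt^2/(2\|\Phi\|^2))$.*

*(iii) (O'Donnell, 2014, Theorem 9.21.) A polynomial $Z$ of degree at most two in independent Rademacher signs satisfies $(\mathbb E|Z|^p)^{1/p}\le(p-1)(\mathbb EZ^2)^{1/2}$ for $p\ge2$.*

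*(iv) (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7.) Let $\psi:[0,\infty)\to[0,1]$ be monotone, let $Q$ be a probability measure on $\mathbb R^d$, and let $0<\delta\le1$. The functions $z\mapsto\psi(|A^{-1}z|^2)$, $A\in\mathrm{GL}_d$, can be covered by $(C_d/\delta)^{C_d}$ balls of radius $\delta$ in $L^2(Q)$.*

Part (iv) holds because quadratic forms lie in a vector space of dimension $d(d+1)/2$.

### A.2 Inequalities for kernel sums and convolutions

**Lemma 2.** *For $y_1,\dots,y_N\in\mathbb R^d$, put $D(y)=\sum_jw(y-y_j)$ and $D_i=D(y_i)$. Then*
$$
\int\sqrt D\le C_d\sum_iD_i^{-1/2}, \tag{4}
$$
*and, for every $\Phi\in L^1$,*
$$
\Big(\int|\Phi|w\Big)\sum_iD_i^{-1/2}\le C_d\int\Big(\sum_i\Phi(y-y_i)^2\Big)^{1/2}dy. \tag{5}
$$

*Proof.* Since $1+|a+b|^2\le2(1+|a|^2)(1+|b|^2)$, we have
$$
D(y)\ge2^{-(d+1)}w(y-y_i)D_i,\qquad D_i\ge2^{-(d+1)}w(y-y_i)D(y).
$$
Insert the first bound in $\int\sqrt D=\sum_i\int w(y-y_i)D(y)^{-1/2}dy$ and use $\int\sqrt w<\infty$. This gives (4).

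By the Cauchy–Schwarz inequality and the second bound,
$$
\Big(\sum_i\Phi(y-y_i)^2\Big)^{1/2}\ge\sum_i\frac{|\Phi(y-y_i)|\sqrt{w(y-y_i)}}{\sqrt{D(y)}}\ge2^{-(d+1)/2}\sum_i\frac{(|\Phi|w)(y-y_i)}{\sqrt{D_i}}.
$$
Integration gives (5). ∎

**Lemma 3** (Ahmad et al., 2025, Lemma 5; see also Holmström and Klemelä, 1992). *Let $p,q$ be densities on $\mathbb R^d$ with $\int|x|^{d+\varepsilon}(p+q)\le m$ for some $\varepsilon>0$. Then $\sup_{0<h\le1}\int\sqrt{p*q_h}\le C(d,\varepsilon,m)$.*

For $\Phi\in L^1$, let $V(\Phi,A)=\mathbb E\|\Phi_A*\mu_n-\Phi_A*f\|$. Jensen's inequality gives $\|K_A*f-f\|\le R_n(f,K,A)$. It also gives $V(\Phi,A)\le2\,\mathbb E\|\Phi_A*\mu_n-p\|$ for every fixed $p\in L^1$. Bounding the pointwise variance by the second moment yields
$$
V(\Phi,h)\le(nh^d)^{-1/2}\int\sqrt{(\Phi^2)_h*f}. \tag{6}
$$
Finally, Jensen's inequality conditionally on $X_1$ gives
$$
\mathbb E\hat U(h)\ge\mathbb E\big(1+nh^d\,(w_h*f)(X_1)\big)^{-1/2}. \tag{7}
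$$

The next lemma shows that no kernel estimate has risk of smaller order than $\mathbb E\hat U$. Part (ii) is a version of a bound of Devroye (1989b).

**Lemma 4.** *For every $\Phi\in L^1$, kernel $K$, density $f$, matrix $A\in\mathrm{GL}_d$ and $n\ge1$:*

*(i) $(\int|\Phi|w)\,\mathbb E\hat U(A)\le C_d\big(V(\Phi,A)+\|\Phi\|n^{-1/2}\big)$;*

*(ii) $R_n(f,K,A)\ge1/(32\sqrt n)$;*

*(iii) $(\int|K|w)\,\mathbb E\hat U(A)\le C_d\|K\|\,R_n(f,K,A)$.*

*Proof.* (i) A linear change of variables reduces to $A=I$. By Lemma 1(i) and the triangle inequality in $\ell^2$, for almost every $y$,
$$
4n\,\mathbb E|\Phi*\mu_n(y)-\Phi*f(y)|\ge\mathbb E\Big(\sum_i\Phi(y-X_i)^2\Big)^{1/2}-\sqrt n\,|\Phi*f(y)|.
$$
Integrate in $y$ and apply (5).

(ii) By continuity and the Riemann–Lebesgue lemma, some $\xi$ has $|\varphi_f(\xi)|=1/2$. Let $k=\varphi_{K_A}(\xi)$, and let $\varphi_n$ be the empirical characteristic function. Then $R_n\ge\mathbb E|k\varphi_n(\xi)-\varphi_f(\xi)|$.

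If $|k|\le1/2$, this is at least $|1-k|/2\ge1/4$. Otherwise it is at least $\frac14\mathbb E|\varphi_n(\xi)-\varphi_f(\xi)|$. Each variable $e^{i\xi\cdot X_j}-\varphi_f(\xi)$ has modulus at least $1/2$, so Lemma 1(i) bounds the last expectation below by $1/(8\sqrt n)$.

(iii) Combine (i) and (ii) with $V(K,A)\le2R_n(f,K,A)$ and $\|K\|\ge1$. ∎

The last lemma is the corresponding statement for the bias. Write $b(A)=\|L_A*f-f\|$.

**Lemma 5.** *If $\|K-K*L_s\|\le1/2$, then $b(sA/2)\le2(1+\|L\|)\,\|K_A*f-f\|$ for every $A\in\mathrm{GL}_d$.*

*Proof.* Let $e=f-L_{sA/2}*f$ and $q=f-K_A*f$. The conditions on $\varphi_L$ give $L_{sA}*L_{sA/2}=L_{sA}$, so $L_{sA}*e=0$. Also $e-K_A*e=q-L_{sA/2}*q$. Therefore
$$
e=(q-L_{sA/2}*q)+(K-K*L_s)_A*e.
$$
Taking norms gives $\|e\|\le(1+\|L\|)\|q\|+\|e\|/2$. ∎

## B Proof of Theorem 1

Set $\Phi=K-G$, and take $\gamma=0$ in case (a). Let $\mathcal F$ be the closure of the $C^\infty$ densities supported in $[0,1]$, in the uniform norm for (a) and the $\alpha$-Hölder norm for (b).

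For fixed $n$, the risk of any deterministic or data-driven bandwidth is Lipschitz in $f\in L^1$, with constant at most $1+n(1+\|K\|)$. Together with Lemma 4(ii), this shows that $T_n$ is continuous on $\mathcal F$. The sets
$$
O_J=\{f\in\mathcal F:\ n^{-\gamma}T_n(f)>J\text{ for some }n\ge J\},\qquad J\in\mathbb N,
$$
are therefore open. By Baire's theorem, it suffices to show that each is dense.

Fix a $C^\infty$ density $u$ supported in $[0,1]$ and consider
$$
f(x)=Z^{-1}u(x)(1+a\cos\omega x),
$$
where $Z$ normalizes $f$. We will choose $a\in(0,1)$ and $\omega$ so that $\omega\to\infty$, $a\sqrt n\to\infty$ and $a\omega^3\to\infty$ as $n\to\infty$. Since $\varphi_u(\omega)=O(\omega^{-3})$, we then have $Z\to1$ and $\varphi_f(\omega)=(1+o(1))a/2$. Moreover $f\le3\sup u$ for large $n$. Constants below may depend on $u$, $K$ and $G$.

**Large bandwidths lose the oscillation.** Choose $S$ such that $|\varphi_K|\le1/2$ on $[S,\infty)$. On the event $\{H_n\ge S/\omega\}$,
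$$
\|K_{H_n}*\mu_n-f\|\ge|\varphi_f(\omega)|-\tfrac12|\varphi_n(\omega)|=(1+o_{\mathbb P}(1))\,a/4.
$$
Thus, for large $n$,
$$
\mathbb P(H_n\ge S/\omega)\ge\tfrac34\quad\Longrightarrow\quad\mathbb E\|K_{H_n}*\mu_n-f\|\ge a/10. \tag{8}
$$

**Small bandwidths have a large criterion.** Lemma 4(i) and (7) give, for all $h>0$,
$$
\mathbb E\Delta_n(h)\ge c(1+nh)^{-1/2}-Cn^{-1/2}. \tag{9}
$$
There is also $c_0>0$ such that
$$
\mathbb P\Big(\inf_{h\le c_0/n}\Delta_n(h)\ge\|\Phi\|/2\Big)\ge0.9. \tag{10}
$$

To prove (10), choose $\ell$ with $\int_{|z|>\ell}|\Phi|\le\|\Phi\|/10$. Call a sample point isolated if no other lies within $2\ell c_0/n$ of it. The expected fraction of non-isolated points is at most $12\ell c_0\sup u$. For small $c_0$, Markov's inequality shows that at least $0.9n$ points are isolated with probability at least $0.9$.

Now truncate $\Phi$ to $[-\ell,\ell]$. For $h\le c_0/n$, the truncated summand at an isolated point overlaps no other truncated summand. Hence $\Delta_n(h)\ge(0.9^2-0.1)\|\Phi\|$ on this event, which proves (10).

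We will also use $|\Delta_n(h)-\Delta_n(th)|\le\|\Phi-\Phi_t\|$, which tends to zero as $t\to1$.

*End of the proof of Theorem 1(a).* Fix $a$ as small as desired, so that $f$ is uniformly close to $u$. Let $\omega=\delta n$, with $\delta>0$ chosen below.

Approximate $K$ and $\Phi$ in $L^1$ by bounded compactly supported functions, and apply (6) and Lemma 3. This gives
$$
V(K,h)+V(\Phi,h)\le v(nh)\qquad(0<h\le1),
$$
where $v$ depends only on $K$ and $G$, and $v(t)\to0$ as $t\to\infty$. For large $n$ we have $\|f'\|\le2\omega$, so the bandwidth $t/n$ gives
$$
r_n(f,K)\le v(t)+\int|K(z)|\min(2,2\delta t|z|)\,dz.
$$
Choose $t$ large and then $\delta$ small, so that this is at most $a/(20J)$.

By (9), there is $\eta\in(0,\|\Phi\|/2]$, independent of $n$, such that $\mathbb E\Delta_n(h)\ge2\eta$ on $[c_0/n,S/\omega]$ for large $n$. The endpoints of this interval have a fixed ratio. Apply Lemma 1(ii) on a sufficiently fine geometric grid of fixed size, and combine with (10). We obtain $\inf_{h\le S/\omega}\Delta_n(h)\ge\eta$ with probability at least $0.9-o(1)$.

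Since $\int\Phi=0$, we can fix $h_1\le1$ with $\|\Phi_{h_1}*u\|\le\eta/4$. Also $\|\Phi_{h_1}*(u\cos\omega\cdot)\|\to0$, as one sees by approximating $\Phi$ by a smooth compactly supported function and integrating by parts. Thus $\Delta_n(h_1)\le\eta/4+o_{\mathbb P}(1)$.

It follows that $H_n>S/\omega$ with probability at least $0.9-o(1)$. By (8), $T_n(f)\ge2J$ for large $n$, so $O_J$ is dense. ∎

*End of the proof of Theorem 1(b).* Fix a small $\varepsilon>0$ and put
$$
\rho=n^{-1/5},\qquad\omega=\rho^{-3/(1+\alpha)},\qquad a=\varepsilon\omega^{-\alpha}.
$$
The Hölder norm of $f-u$ is at most $C\varepsilon$. Because $\alpha<2$, we have $\omega\rho\to\infty$ and $a/\rho^2\to\infty$, so the requirements on $a$ and $\omega$ hold.

Under Assumption 1, (6) and Lemma 3 give $V(K,h)+V(\Phi,h)\le C(nh)^{-1/2}$ for $h\le1$. Taylor's formula gives $\|\Phi_\rho*u\|\le C\rho^2$. From the identity $\omega u\cos\omega x=(u\sin\omega x)'-u'\sin\omega x$ and the bounded variation of $\Phi$,
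$$
a\,\|\Phi_\rho*(u\cos\omega\cdot)\|\le\frac{Ca}{\omega\rho}=C\varepsilon\rho^2.
$$
So $\mathbb E\Delta_n(\rho)\le C\rho^2$. By Markov's inequality, $\Delta_n(\rho)\le C'\rho^2$ with probability at least $0.9$.

By (9), there is $c_1>0$ such that $\mathbb E\Delta_n(h)\ge3C'\rho^2$ for all $h\le c_1\rho$ and large $n$. To make this bound uniform, split the integral at $|x|=\ell\ge1$. Bounded variation and the moment condition give
$$
\|\Phi-\Phi_t\|\le C\big(\ell(t-1)+\ell^{-2}\big)\qquad(1<t\le2).
$$
Taking $\ell=(t-1)^{-1/2}$ shows that $\|\Phi-\Phi_t\|\le C(t-1)^{1/2}$.

Apply Lemma 1(ii) on a grid of ratio $1+1/n$ in $[c_0/n,c_1\rho]$. This grid has $O(n\log n)$ points, so the supremum of $|\Delta_n-\mathbb E\Delta_n|$ over the interval is $O_{\mathbb P}(\sqrt{\log n/n})=o_{\mathbb P}(\rho^2)$. With (10), this gives $H_n>c_1\rho\ge S/\omega$ with probability at least $0.8-o(1)$. By (8), the risk is at least $a/10$.

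On the other hand, $\|f''\|\le C\omega^{2-\alpha}$, so
$$
r_n(f,K)\le C\inf_{0<h\le1}\big(h^2\omega^{2-\alpha}+(nh)^{-1/2}\big)\le C\rho^2\omega^{(2-\alpha)/5}.
$$
Dividing the two bounds gives $T_n(f)\ge c\,\varepsilon\,n^{2(2-\alpha)/(25(1+\alpha))}$. Hence $f\in O_J$ for large $n$, and $O_J$ is dense. ∎

## C Proof of Theorem 2

We bound the $L^1$ norm by a quadratic form that depends only on the distances between sample points. We then show that, although $\mathrm{GL}_d$ is not compact, these quadratic forms have small covering numbers.

Let $N=2n$ and fix $x_1,\dots,x_N\in\mathbb R^d$. For $A\in\mathrm{GL}_d$, put $y_i=A^{-1}x_i$ and define $D$ and $D_i$ as in Lemma 2. Introduce the matrix $M_A$ and its trace:
$$
(M_A)_{ij}=\frac{e^{-|y_i-y_j|}}{(D_iD_j)^{1/4}},\qquad t_A=\sum_iD_i^{-1/2}\ge\sqrt N.
$$

**Lemma 6.** *There is a constant $\kappa_d$ such that, for all $A\in\mathrm{GL}_d$ and $\sigma\in\mathbb R^N$,*
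$$
\Big\|\sum_i\sigma_iL_A(\cdot-x_i)\Big\|\le\kappa_d\,\big(t_A\;\sigma^\top M_A\sigma\big)^{1/2}.
$$

*Proof.* After a change of variables, the left side equals $\sum_i\sigma_i\psi(y_i)$. Here $\psi(y)=\int\chi(z)L(z-y)dz$, and $\chi$ is the sign of $\sum_i\sigma_iL(\cdot-y_i)$. For each multi-index $k$, we have $|\partial^k\psi|\le\|\partial^kL\|$.

For $|k|\le d+1$ we also have $|\partial^kw|\le C_dw$, hence $|\partial^kD|\le C_dD$. The function $F=\psi D^{1/4}$ therefore satisfies $|\partial^kF|\le C_dD^{1/4}$ for these $k$. By Plancherel's theorem and (4),
$$
\int|\varphi_F(\xi)|^2(1+|\xi|^2)^{(d+1)/2}d\xi\le C_d\int\sqrt D\le C_d\,t_A,
$$
where $\varphi_F$ is the $L^2$ Fourier transform. In particular, $\varphi_F$ is integrable. Fourier inversion and the Cauchy–Schwarz inequality give
$$
\Big(\sum_i\sigma_iD_i^{-1/4}F(y_i)\Big)^2\le C_d\,t_A\int\Big|\sum_j\sigma_jD_j^{-1/4}e^{-i\xi\cdot y_j}\Big|^2\frac{d\xi}{(1+|\xi|^2)^{(d+1)/2}}.
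$$
The last weight is a multiple of the multivariate Cauchy density, whose characteristic function is $e^{-|z|}$. So the integral is a constant multiple of $\sigma^\top M_A\sigma$. ∎

For $\tau\ge1$, let $\mathcal M_\tau=\{M_A:t_A\le\tau\sqrt N\}$. Write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Lemma 7.** *Every $M_A$ satisfies $\|M_A\|_{\mathrm F}\le C_d\sqrt N$. For $0<\eta\le1$, the set $\mathcal M_\tau$ can be covered by $(C_d\tau/\eta)^{C_d}$ Frobenius balls of radius $\eta\sqrt N$.*

*Proof.* Since $e^{-2|z|}\le C_dw(z)$, we have $(M_A)_{ij}^2\le C_dw(y_i-y_j)/D_i$ whenever $D_i\le D_j$. Thus, for each $i$,
$$
\sum_{j:\,D_j\ge D_i}(M_A)_{ij}^2\le C_d. \tag{11}
$$
Summing over $i$ and using symmetry proves the first claim.

For $\theta\in(0,1]$, define $M_A^\theta$ by replacing each $D_i$ with $\max(D_i,\theta N)$. Its entries lie between zero and those of $M_A$. They differ from those of $M_A$ only when $\min(D_i,D_j)<\theta N$. If $t_A\le\tau\sqrt N$, the number of indices with $D_i<\theta N$ is at most $\sqrt{\theta N}\,t_A\le\tau\sqrt\theta N$. By (11),
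$$
\|M_A-M_A^\theta\|_{\mathrm F}^2\le C_d\,\tau\sqrt\theta\,N. \tag{12}
$$

Let $Q$ be the empirical measure of the $N^2$ differences $x_i-x_j$, and define a pseudometric by
$$
\varrho(A,B)^2=\int\Big[\big(e^{-|A^{-1}z|}-e^{-|B^{-1}z|}\big)^2+\big(w(A^{-1}z)-w(B^{-1}z)\big)^2\Big]Q(dz).
$$
With $m(t)=\max(t,\theta)^{-1/4}$, we can write
$$
(M_A^\theta)_{ij}=N^{-1/2}e^{-|y_i-y_j|}\,m(D_i/N)\,m(D_j/N).
$$
The function $m$ is bounded by $\theta^{-1/4}$ and is $\theta^{-5/4}$-Lipschitz. So this entry is $N^{-1/2}\theta^{-3/2}$-Lipschitz in each of $e^{-|y_i-y_j|}$, $D_i/N$ and $D_j/N$. As $D_i/N$ is an average of values of $w$, Jensen's inequality yields
$$
\|M_A^\theta-M_B^\theta\|_{\mathrm F}^2\le6N\theta^{-3}\varrho(A,B)^2. \tag{13}
$$

By Lemma 1(iv), $\mathrm{GL}_d$ splits into $(C_d/\delta)^{C_d}$ classes of $\varrho$-diameter at most $\delta$. Take $\theta=\eta^4/\tau^2$ and $\delta=\eta\theta^{3/2}$. By (12) and (13), two elements of $\mathcal M_\tau$ from the same class are within $C_d\eta\sqrt N$ of each other. Rescaling $\eta$ by a constant completes the proof. ∎

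Let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher signs, and put $\sigma=(\epsilon,-\epsilon)\in\mathbb R^N$. Define a random seminorm on $N\times N$ matrices by
$$
Y(M)=\big|\sigma^\top M\sigma-\mathbb E_\epsilon\,\sigma^\top M\sigma\big|+2\Big|\sum_i\sigma_iM_{ii}\Big|.
$$

**Lemma 8.** $\mathbb E_\epsilon\sup_A\big(Y(M_A)-t_A\big)_+\le C_d\sqrt N$.

*Proof.* The two expressions inside absolute values are centered polynomials of degree at most two in $\epsilon$. By orthogonality of the monomials, their $L^2$ norms are at most $C\|M\|_{\mathrm F}$.

Consider $J$ matrices of Frobenius norm at most $r$. Lemma 1(iii) with $p=\max(2,\log J)$ shows that the maximum of $Y$ over them has $L^2$ norm at most $Cr\log(eJ)$.

Chain along the nets of Lemma 7 with radii $2^{-k}\sqrt N$, $k\ge0$. For $S_\tau=\sup_{\mathcal M_\tau}Y$, this gives
$$
(\mathbb E_\epsilon S_\tau^2)^{1/2}\le C_d\sqrt N\sum_{k\ge0}2^{-k}\log(e\tau2^k)\le C_d\sqrt N\log(e\tau).
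$$
Every $A$ satisfies $2^{l-1}\sqrt N\le t_A\le2^l\sqrt N$ for some integer $l\ge1$. Using $(y-a)_+\le y^2/a$ for $a>0$, we obtain
$$
\mathbb E_\epsilon\sup_A\big(Y(M_A)-t_A\big)_+\le\sum_{l\ge1}\frac{\mathbb E_\epsilon S_{2^l}^2}{2^{l-1}\sqrt N}\le C_d\sqrt N\sum_{l\ge1}l^22^{-l}.\qquad∎
$$

*End of the proof of Theorem 2.* All the functions involved are continuous in $A$, so the suprema are measurable. Let $\mu_n'$ be the empirical measure of an independent copy $X_1',\dots,X_n'$ of the sample. By Jensen's inequality, the expectation in the theorem is at most
$$
\mathbb E\sup_A\big(\|L_A*(\mu_n-\mu_n')\|-\lambda_d\hat U(A)\big)_+. \tag{14}
$$
Exchanging $X_i$ and $X_i'$ whenever $\epsilon_i=-1$ does not change (14). Condition on the values $x_i=X_i$ and $x_{n+i}=X_i'$ before the exchange. After it, the first sample consists of the points $x_i$ with $\sigma_i=1$.

The entries of $M_A$ are nonnegative, so
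$$
\mathbb E_\epsilon\,\sigma^\top M_A\sigma=t_A-2\sum_{i\le n}(M_A)_{i,n+i}\le t_A.
$$
By Lemma 6 and $\sqrt{ab}\le(a+b)/2$,
$$
n\|L_A*(\mu_n-\mu_n')\|\le\kappa_dt_A+\frac{\kappa_d}2\big|\sigma^\top M_A\sigma-\mathbb E_\epsilon\,\sigma^\top M_A\sigma\big|.
$$
Neighbor counts in the first sample are at most the pooled counts $D_i$. Hence
$$
n\hat U(A)\ge\sum_{i:\,\sigma_i=1}(M_A)_{ii}=\frac12\Big(t_A+\sum_i\sigma_i(M_A)_{ii}\Big).
$$
With $\lambda_d=4\kappa_d$, these two bounds give
$$
n\big(\|L_A*(\mu_n-\mu_n')\|-\lambda_d\hat U(A)\big)\le\kappa_d\big(Y(M_A)-t_A\big).
$$
Lemma 8 now bounds (14) by $C_d/\sqrt n$. ∎

## D Proof of Theorem 3

We first bound the error of $\hat g$ by the comparison argument of Goldenshluger and Lepski (2011). Lemmas 4 and 5 then convert this bound into one involving the exact risk of $K$.

**Proposition 6.** *For every density $f$ and every $n\ge1$,*
$$
\mathbb E\|\hat g-f\|\le C_d\inf_{A\in\mathrm{GL}_d}\big(b(A)+\mathbb E\hat U(A)\big).
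$$

*Proof.* Let $\nu_B=g_B-L_B*f$ and $\zeta=\sup_B(\|\nu_B\|-\lambda_d\hat U(B))_+$. Fix $A\in\mathcal Q$. Since $L_A*g_{\hat A}=L_{\hat A}*g_A$,
$$
\begin{aligned}
\|g_{\hat A}-g_A\|&\le\|g_{\hat A}-L_A*g_{\hat A}\|+\|L_{\hat A}*g_A-g_A\|\\
&\le\operatorname{crit}(A)+\operatorname{crit}(\hat A)\le2\operatorname{crit}(A)+1/n.
\end{aligned}
$$
For every $B$,
$$
L_A*g_B-g_B=L_B*(L_A*f-f)+(L_A*\nu_B-\nu_B).
$$
The norm of the right side is at most $\|L\|b(A)+(1+\|L\|)\|\nu_B\|$. By the choice of $\beta$,
$$
\operatorname{crit}(A)\le\|L\|\,b(A)+(1+\|L\|)\zeta+\beta\hat U(A).
$$
We also have $\|g_A-f\|\le b(A)+\lambda_d\hat U(A)+\zeta$.

Combine these bounds and take expectations. Theorem 2 gives $\mathbb E\zeta\le C_dn^{-1/2}$. Both this term and $1/n$ are absorbed because $\hat U(A)\ge n^{-1/2}$. Continuity in $A$ extends the bound from $\mathcal Q$ to $\mathrm{GL}_d$. ∎

*End of the proof of Theorem 3.* Fix $A\in\mathrm{GL}_d$ and apply Proposition 6 at $sA/2$. Lemma 5 gives $b(sA/2)\le C_dR_n(f,K,A)$.

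For $0<c\le1$ we have $w(z/c)\ge c^{2(d+1)}w(z)$, so $\hat U(cA)\le c^{-(d+1)}\hat U(A)$. By Lemma 4(iii),
$$
\mathbb E\hat U(sA/2)\le(2/s)^{d+1}\,\mathbb E\hat U(A)\le C_d\,\Gamma(K)\,R_n(f,K,A).
$$
This proves (2).

The definition of $\hat H$, the triangle inequality and the continuity of $A\mapsto K_A$ in $L^1$ give
$$
\mathbb E\|K_{\hat H}*\mu_n-f\|\le r_n(f,K)+2\,\mathbb E\|\hat g-f\|+1/n. \tag{15}
$$
By Lemma 4(ii), $1/n\le32\,r_n(f,K)$. Thus (3) follows from (2). ∎

## E Proof of Corollary 4

Put $\rho=n^{-1/(d+4)}$, so that $(n\rho^d)^{-1/2}=\rho^2$. By (15), it suffices to show that $\mathbb E\|\hat g-f\|=o(\rho^2)$ and that $r_n(f,K)\ge c\rho^2$ for large $n$. Constants may depend on $f$ and $K$.

**Upper bound.** The first and second moments of $L$ vanish. Taylor's formula in $L^1$ therefore gives
$$
b(h)\le Ch^2\int|L(z)|\,|z|^2\sup_{|y|\le h|z|}\sum_{i,j}\|\partial_{ij}f(\cdot-y)-\partial_{ij}f\|\,dz,
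$$
which is $o(h^2)$ by dominated convergence.

We may assume $\varepsilon<2$, so that $w$ has a finite moment of order $d+\varepsilon$. By (5) with $\Phi=\sqrt w$, Jensen's inequality and Lemma 3,
$$
\mathbb E\hat U(h)\le C(nh^d)^{-1/2}\int\sqrt{w_h*f}\le C(nh^d)^{-1/2}\qquad(h\le1).
$$
Proposition 6 at $h=t\rho$ gives $\limsup_n\rho^{-2}\mathbb E\|\hat g-f\|\le Ct^{-d/2}$. Let $t\to\infty$.

**Lower bound.** Since $f$ and $K$ are densities, there are $\delta,c>0$ such that $|\varphi_f(\xi)|\ge1/2$ and $1-\operatorname{Re}\varphi_K(\xi)\ge c|\xi|^2$ for $|\xi|\le\delta$.

If $A$ has operator norm at least $\rho$, choose $\xi$ with $|\xi|\le\delta$ and $|A^\top\xi|=\delta\rho$. Then
$$
R_n(f,K,A)\ge|\varphi_f(\xi)|\,|1-\varphi_K(A^\top\xi)|\ge c\delta^2\rho^2/2.
$$

Otherwise $|A^{-1}z|\ge|z|/\rho$ for all $z$, so $\hat U(A)\ge\hat U(\rho)$. Since $w_\rho*f\to\|w\|f$ in $L^1$, the variables $(w_\rho*f)(X_1)$ are bounded in probability. By (7), $\mathbb E\hat U(\rho)\ge c\rho^2$ for large $n$. Lemma 4(iii) then gives $R_n(f,K,A)\ge c'\rho^2$. ∎

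## F Proof of Proposition 5

Let $m=\lceil n^{1/4}\rceil$, and let $N\ge2^{n+1}$ be a multiple of $m$. The Fejér kernel $F(x)=\sum_{|j|<m}(1-|j|/m)e^{2\pi ijx}$ satisfies $0\le F\le m$. Define
$$
K(x)=mF(Nx)\mathbf 1_{[0,1/m]}(x),\qquad f_\omega(x)=(1+\cos2\pi\omega x)\mathbf 1_{[0,1]}(x),
$$
for $\omega\in\{N,\dots,2N\}$.

Take $h=N/\omega\in[1/2,1]$. The support of $K_h$ consists of $N/m$ full periods of $F(\omega\cdot)$. Hence
$$
K_h*f_\omega(x)=1+(1-1/m)\cos2\pi\omega x\qquad\text{for }x\in[1/m,1].
$$
Both $f_\omega$ and $K_h*f_\omega$ take values in $[0,2]$ and vanish outside $[0,1+1/m]$, so the bias is at most $5/m$. Since $K_h\le2m^2$, the pointwise variance is at most $4m^2/n$, and it vanishes outside $[0,2]$. Therefore
$$
r_n(f_\omega,K)\le\frac5m+\frac{4m}{\sqrt n}\le13\,n^{-1/4}.
$$

For $\omega\ne\omega'$, integrating against $\cos2\pi\omega x$ shows that $\|f_\omega-f_{\omega'}\|\ge1/2$. The events $\{\|\tilde f-f_\omega\|<1/4\}$ are thus disjoint. One of them has probability at most $1/N$ when the sample is uniform on $[0,1]$.

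Under the corresponding $f_\omega$, the likelihood ratio with respect to the uniform sample is at most $2^n$, so this event has probability at most $1/2$. It follows that $\mathbb E\|\tilde f-f_\omega\|\ge1/8$, and the ratio is at least $n^{1/4}/104$. ∎
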